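\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Estimator}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Oracle Training of Riesz Representers:\\ Lower Bounds for Trees and Sharp Rates for Stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle training fits a random forest Riesz representer by adding one classification tree per round and averaging the trees equally. Chernozhukov, Newey, Singh and Syrgkanis bound its error in the adversarial criterion by $O(\log T/T)$ after $T$ rounds, and state the same bound for its computational error in $L_2$. We show that the first bound is attained by stumps on $O(\log T)$ covariates. The second fails: at every fixed depth, the error can be of order $T^{-1/2}$. For stumps we find the exact rate. Suppose that the covariates have a Lipschitz copula density bounded away from zero, and that the representer is additive, $\alpha$-H\"older with $\alpha\geq1$, and strictly inside the convex hull of the stumps. Then the worst case population error over rounds $T,\dots,2T$ has order $T^{-\min\{\alpha/(\alpha+1),3/4\}}$. With one continuous covariate, an increasing representer and increasing stumps, the rate improves to the optimal $\sqrt{\log T}/T$. The main tool is a maximum principle. It also shows that Kritzinger's greedy sequence has discrepancy $O(\log T/T)$.
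\end{abstract}

\section{Introduction and related work}\label{sec:intro}

Treatment effects and policy effects can be written as $\E\{m(Z;g_0)\}$, where $g_0$ is a regression and $m$ is linear in its second argument. Debiased inference on such a parameter uses an estimate of the Riesz representer $a_0$, which satisfies $\E\{m(Z;g)\}=\E\{a_0(X)g(X)\}$ for all $g$. The usual conditions for inference involve the $L_2$ error of the estimate that was actually computed, so optimization error matters alongside sampling error.

Chernozhukov, Newey, Singh and Syrgkanis \cite{cnss}, henceforth CNSS, estimate $a_0$ by solving a min-max problem. For random forests they use \emph{oracle training}, following the approach of \cite{dikkala}. In each round an adversary exposes a violated moment, a classification tree responds, and the tree joins an equally weighted average. Their Proposition~1 bounds the error in the criterion by $O(\log T/T)$ after $T$ rounds. For trees of fixed VC dimension, their Corollary~6 states that
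\begin{equation}\label{eq:cnss}
\|\hat a-a_0\|_2=O_p\left(\text{approximation error}+\frac{\log T}{T}+\sqrt{\frac{T\log n}{n}}\right),
\end{equation}
which would give nearly the rate $n^{-1/3}$ from $n^{1/3}$ trees.

The criterion is a squared distance, so Proposition~1 supports only the square root of the middle term in \eqref{eq:cnss}. Still, the middle term is plausible for stumps, since suitably chosen forests of $T$ stumps have error $O(1/T)$. Does oracle training find such forests? If not, what is its rate?

\textbf{Contributions.} First, we prove two general lower bounds. The criterion error $\log T/T$ is attained, logarithm included, by stumps on $O(\log T)$ binary covariates. At every fixed depth, the $L_2$ error can be of order $T^{-1/2}$ when the approximation error is zero. Thus \eqref{eq:cnss} does not hold as stated: with $n^{1/3}$ trees the error can be of order $n^{-1/6}$.

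Second, and as our main result, we determine the rate for stumps. Consider a regular design and additive $\alpha$-H\"older representers, $\alpha\geq 1$, strictly inside the convex hull of the stumps. The worst case population error over rounds $T,\dots,2T$ has order
\[
T^{-\min\{\alpha/(\alpha+1),\,3/4\}}.
\]
Oracle training therefore benefits from up to three derivatives and no more. A single infinitely differentiable, increasing representer attains the exponent $3/4$. The upper bound also holds in finite samples, with an added sampling error, for $T$ up to order $\sqrt{n/\log n}$.

Third, we identify a case in which \eqref{eq:cnss} is true and can be sharpened. With one continuous covariate, an increasing representer and only increasing stumps, the middle term becomes $\sqrt{\log T}/T$. No rule for adding equally weighted increasing stumps has a better rate.

\textbf{Key connections.} Oracle training is a form of herding \cite{welling}, which is the Frank--Wolfe method with step size $1/t$ \cite{bach}. For that step size, the upper bound $\log T/T$ is standard \cite{freund}. We do not know of an earlier matching lower bound. The classical lower bound of order $1/T$ uses a simplex whose dimension grows with $T$, where every sparse average is inaccurate \cite{jaggi}. Our $L_2$ lower bounds for stumps instead hold where accurate forests exist. Algorithms that refit all the weights can exploit low metric entropy \cite{siegel}, but oracle training never refits.

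Herding has error $O(1/T)$ when the convex hull contains a ball around the target \cite{chen}. This condition fails for compact dictionaries of infinite dimension, although fast convergence is often observed there \cite{bach}. Fast rates have been proved for a periodic kernel with a uniform target, where the iterates can be described explicitly \cite{wirth}. Our upper bounds cover whole classes of targets and arbitrary tie breaking.

A close relative is Kritzinger's sequence, which greedily minimizes the $L_2$ discrepancy \cite{kritzinger}. Numerical work suggests that its discrepancy has the optimal order $\log T/T$ \cite{kritzinger,clement}. The strongest theorem that we know of is a polynomial improvement on the square root bound, for a weaker measure of regularity \cite{steinerberger}. Corollary~\ref{cor:kritzinger} gives the optimal order. Our proofs show that an inequality between a function and its chords survives every round. The general idea of propagating such an inequality is familiar from parabolic equations \cite{kiselev}.

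Riesz regression \cite{rieszreg} and its gradient boosted version \cite{lee} use different optimization procedures, and our lower bounds do not apply to them. Nor do they affect the main theorem of CNSS, which concerns the exact min-max solution.

Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:lower} gives the general lower bounds. Section~\ref{sec:stumps} gives the sharp rates for stumps. Section~\ref{sec:discussion} discusses their scope. Proofs are in Appendix~\ref{sec:proofs}.

\section{Oracle training over tree spaces}\label{sec:algo}

\textbf{Functionals and trees.} Write $\E_n$ for the sample average, and $\|\cdot\|_2$ and $\ip{\cdot}{\cdot}$ for the norm and inner product under the law of $X$. Throughout, $m(Z;\cdot)$ is linear and $\E\{m(Z;g)\}=\ip{a_0}{g}$.

Let $\mcH$ be a space of axis aligned classification trees with leaf values $\pm1$, and let $\mcA$ be its closed convex hull. Other leaf magnitudes amount to rescaling $m$. Stumps are trees of depth at most one. On $(0,1]^p$ they are the functions $\pm h_{j,s}$, where
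\[
h_{j,s}(x)=2\cdot 1\{x_j>s\}-1,\qquad s\in[0,1].
\]
We write $h_s$ when $p=1$. An absolutely continuous function of one covariate satisfies
\begin{equation}\label{eq:hull}
f=\frac{f(0)+f(1)}{2}+\frac12\int_0^1 h_s\,f'(s)\,ds.
\end{equation}
Hence $f\in c\mcA$ whenever $|f(0)+f(1)|+\int|f'|\leq2c$.

\textbf{Estimator definition.} CNSS use the payoff $\ell(a,f)=\E_n\{m(Z;f)-a(X)f(X)-f(X)^2\}$ and the criterion $Q(a)=\sup_f\ell(a,f)$. In round $t$, the adversary chooses $f_t$ to maximize $\ell(\bar a_{t-1},\cdot)$. A weighted classification oracle then chooses $a_t\in\mcH$ to maximize $\E_n(a_tf_t)$.

As in their Corollary~6, let the adversary range over the linear span of $\mcH$, which we take to be closed. Its first order condition is $2\E_n(f_th)=\E_n\{m(Z;h)-\bar a_{t-1}h\}$ for all $h\in\mcH$. The procedure therefore takes the following form.\footnote{The iterates are the same if the adversary is confined to a convex subset of the span that contains these maximizers. CNSS leave $\bar a_0$ unspecified. Our upper bounds hold for any first tree.}

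\begin{algo}[Oracle training]\label{algo}
Set $\bar a_0=0$. For $t\geq1$, choose
\[
a_t\in\argmax_{h\in\mcH}\ \E_n\{m(Z;h)-\bar a_{t-1}(X)h(X)\},\qquad \bar a_t=\frac1t\sum_{\tau=1}^ta_\tau.
\]
\end{algo}

We assume that the maxima are attained, and ties may be broken arbitrarily. A \emph{population run} replaces $\E_n$ by $\E$, so its error is purely computational. Define the cumulative residual
\[
w_t=t(a_0-\bar a_t).
\]
In a population run, $a_{t+1}$ maximizes the \emph{score} $\ip{w_t}{h}$. If $a_0\in\mcA$, it follows that $\|w_{t+1}\|_2^2\leq\|w_t\|_2^2+4$. This gives the familiar bound
\begin{equation}\label{eq:mc}
\|\bar a_T-a_0\|_2\leq2T^{-1/2}.
\end{equation}

\section{Lower bounds via cancelling trees}\label{sec:lower}

Oracle training must add a full tree in every round, however small the residual. It may then spend the next round undoing that tree. Both results in this section exploit such pairs of rounds.

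\begin{theorem}[Criterion error]\label{thm:log}
There is a universal $c>0$ with the following property. For every large $T$, there are a sample with $2\lceil\log_2T\rceil+1$ binary covariates and a functional with empirical operator norm at most $4$ such that Estimator~\ref{algo} with stumps satisfies
\[
Q(\bar a_T)-\min_{a\in\mcA}Q(a)\geq c\,\frac{\log T}{T}.
\]
\end{theorem}

Proposition~1 of CNSS is therefore sharp in $T$. The logarithm is a cost of equal weights, since weights proportional to $t$ give $O(1/T)$ \cite{jaggi}. In the example $a_0$ lies in the span of the stumps but outside $\mcA$, as \eqref{eq:mc} requires.

\begin{theorem}[Mean square error at every depth]\label{thm:depth}
Fix an integer $k\geq1$ and $\alpha\geq k$. Let $X=(V,U)$ be uniform on $\{-1,1\}^k\times(0,1]^k$, and let $\mcH$ be the trees of depth at most $k$. Put $h_*=\prod_jV_j$ and $c_k=2^{-k-4}$. For every $T$ there is an $a_0\in\frac12\mcA$, with $\alpha$-H\"older norm in $U$ bounded independently of $T$, for which the following holds. For any functional with representer $a_0$, on the event
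\begin{equation}\label{eq:event}
\sup_{h\in\mcH}|(\E_n-\E)m(Z;h)|\leq c_k/T,\qquad \sup_{h\in\mcH}|(\E_n-\E)h_*h|\leq c_k,
\end{equation}
we have $\|\bar a_t-a_0\|_2\geq cT^{-\alpha/(\alpha+k)}$ for all $t\leq2T$. Here $c>0$ depends only on $(k,\alpha)$.
\end{theorem}

Taking $\alpha=k$ shows that \eqref{eq:mc} has the exact worst case order at each depth.

For a comparison with \eqref{eq:cnss}, take the weighted mean $m(Z;g)=Sg(X)$, where $S\in\{-1,1\}$ and $\E(S|X)=a_0(X)$. This functional is mean square continuous, and its empirical operator norm is at most one. The adversary's maximizers can be taken bounded by one. Each $m(\cdot;h)$ is a tree in $(S,X)$, so the VC inequality gives \eqref{eq:event} with probability tending to one when $T=o(\sqrt n)$. With $\alpha=k$ and $T\asymp n^{1/3}$, the error is at least of order $n^{-1/6}$, whereas \eqref{eq:cnss} gives $n^{-1/3}\log n$.

\section{Sharp rates for stumps via a maximum principle}\label{sec:stumps}

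In this section $\mcH$ consists of stumps, and each covariate is uniform on $(0,1]$. For continuous covariates this is a normalization, because trees are invariant to increasing transformations of the coordinates.

\textbf{Sampling error.} Let $\delta\geq0$ be any number such that
\begin{equation}\label{eq:delta}
|(\E_n-\E)\{m(Z;f)-h(X)f(X)\}|\leq\delta\|f\|_2+\delta^2
\end{equation}
for every stump $h$ and every indicator $f(x)=1\{s<x_j\leq s'\}$. Our upper bounds are deterministic given \eqref{eq:delta}, and population runs have $\delta=0$. Suppose that $m$ is mean square continuous and maps these indicators into a bounded VC class. Then localized concentration \cite{bartlett} allows $\delta=O_p(\sqrt{\log n/n})$, the order of the critical radius.

Let $C^\alpha(L)$ consist of functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, the last being H\"older with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

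\begin{assumption}[Regular design]\label{ass:design}
The density of $X$ on $(0,1]^p$ is $L$-Lipschitz and at least $1/L$.
\end{assumption}

\begin{assumption}[Smooth additive representer]\label{ass:smooth}
For some $\alpha\geq1$ and $\eta>0$, we have $a_0\in(1-\eta)\mcA$ and $a_0(x)=\sum_ja_{0,j}(x_j)$ with each $a_{0,j}\in C^\alpha(L)$.
\end{assumption}

\textbf{Main result.} Set $\nu(\alpha)=\min\{\alpha/(\alpha+1),3/4\}$.

\begin{theorem}[Upper bound for stumps]\label{thm:upper}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:smooth} hold. If $T\delta\leq1$, then
\[
\|\bar a_T-a_0\|_2\leq C\{T^{-\nu(\alpha)}+\delta^{2/3}\},
\]
where $C$ depends only on $(p,\alpha,L,\eta)$.
\end{theorem}

\begin{theorem}[Matching lower bounds]\label{thm:match}
Let $p=1$ and consider population runs.
\begin{enumerate}
\item[(i)] Fix $\alpha\geq1$. For every $T$ there is an $a_0\in C^\alpha(1)\cap\frac12\mcA$ such that $\|\bar a_t-a_0\|_2\geq cT^{-\alpha/(\alpha+1)}$ for all $t\leq2T$. Here $c>0$ depends only on $\alpha$.
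\item[(ii)] There are $c,\eta>0$ and one nondecreasing, infinitely differentiable $a_0\in(1-\eta)\mcA$ such that, for all large $T$,
\[
\max_{T\leq t\leq2T}\|\bar a_t-a_0\|_2\geq cT^{-3/4}.
\]
\end{enumerate}
\end{theorem}

Thus, for $L$ large and $\eta$ small, the worst case population error over rounds $T,\dots,2T$ has exact order $T^{-\nu(\alpha)}$. This holds for every $p$. Indeed, a nonconstant stump on an additional independent covariate has score $\pm(1-2s)\E w_t$, and it is never selected while the best score is positive.

The lower bounds also hold in the limit of large samples. The stumps form a compact subset of $L_2$, and for fixed $T$ every limit of sample runs with $\delta\to0$ is a population run.

Theorem~\ref{thm:upper} indicates how many trees to grow. If $\alpha\geq2$ and $\delta\asymp\sqrt{\log n/n}$, then $\lfloor1/\delta\rfloor$ trees give the rate $(\log n/n)^{1/3}$. The bound \eqref{eq:mc} would call for about $n^{2/3}$ trees.

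\textbf{Why the exponent stops at $3/4$.} Regard the score as a function of the split point. Selecting an increasing stump adds a convex kink at a maximum of this function. Lemma~\ref{lem:max} shows that such kinks cannot push the function far below its chords, however many rounds are played. Large errors are therefore confined to places where $a_0$ changes direction and to the ends of the covariate range. In part (ii), an increasing stump near the right end cannot be selected until a residual of constant mass has built up beyond its split point. The resulting layer has width $T^{-1/2}$ and error $T^{-1/2}$, which gives $T^{-3/4}$ in $L_2$.

\textbf{Special case: Monotone forests.} With one covariate, removing the decreasing stumps removes this layer.

\begin{theorem}[Increasing stumps]\label{thm:mono}
Let $p=1$ and $\mcH=\{h_s:s\in[0,1]\}$. If $a_0$ is nondecreasing with values in $[-1,1]$, then for all $T\geq2$ and a universal $C$,
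\[
\|\bar a_T-a_0\|_2\leq C\left(\frac{\sqrt{\log T}}{T}+\delta\sqrt T\right).
\]
\end{theorem}

No smoothness is needed. To see that the first term is optimal, let $a_0(x)=2x-1$ and $a_t=h_{s_t}$. Then $w_T=2\mathcal D_T$, where
\[
\mathcal D_T(x)=Tx-\#\{t\leq T:s_t<x\}.
\]
Every sequence $(s_t)$ has $\|\mathcal D_T\|_2\geq c\sqrt{\log T}$ for infinitely many $T$ \cite{roth,proinov}. Every sequence also has $\|\mathcal D_T\|_\infty\geq c\log T$ for infinitely many $T$ \cite{schmidt}, so the next result has the optimal order too.

\begin{corollary}[Kritzinger's sequence]\label{cor:kritzinger}
Starting from any finite list of points in $[0,1]$, choose each new point $s_{t+1}\in[0,1]$ to minimize $\|\mathcal D_{t+1}\|_2$. Then $\|\mathcal D_T\|_\infty=O(\log T)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The criterion guarantee for oracle training cannot be improved in general, and its general $L_2$ rate is $T^{-1/2}$. For stumps under Assumptions~\ref{ass:design} and~\ref{ass:smooth}, smoothness raises the exponent as far as $3/4$. A shape restriction gives nearly $1/T$ with one covariate.

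All of our results assume an exact classification oracle. For deeper trees and $\alpha>k$, we have only the lower bound of Theorem~\ref{thm:depth}. The maximum principle uses the ordering of split points along a line, and we do not know an analogue for trees with interactions.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Cancelling trees}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The argument has three steps.
\begin{enumerate}
\item Construction. Let $K=\lceil\log_2T\rceil$, $\theta_0=0$ and $\theta_j=2^{-j-2}$ for $1\leq j\leq K$. Let $B\in\{0,1\}$ and the signs $r_1,\dots,r_K$ be fair and independent, and put $r_0=1$. Choose disjoint events $E_j\subset\{B=1\}$ of probability $\theta_j/32$, with $E_0=\emptyset$. For $0\leq j\leq K$ define
\[
A_j=(1-B)r_j+B,\qquad A_j'=-(1-B)r_j+B-2\cdot1_{E_j}.
\]
Here $A_0=1$, and the other $2K+1$ variables are the covariates. The stumps are $\pm A_j$ and $\pm A_j'$. Put
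\[
a_*=(1-B)\sum_j\theta_jr_j+B,\qquad a_0=a_*+3B,\qquad m(Z;g)=a_0(X)g(X).
\]
Since $B=(A_0+A_0')/2$, the function $a_*=\sum_j\theta_jA_j+(1-\sum_j\theta_j)B$ lies in $\mcA$, and $a_0$ lies in the span. All probabilities can be taken rational, so this law is the empirical law of a sample. The operator norm is at most $4$, and $Q(a)=\frac14\|a_0-a\|_2^2$.

\item Which trees are selected. We have $|w_t|\leq2t$ on $\{B=0\}$ and $3t\leq w_t\leq5t$ on $\{B=1\}$. Hence all $A_j$ and $A_j'$ have positive scores, and their negatives are never selected. The first tree is $A_1$.

Let $n_j$ and $n_j'$ count the uses of $A_j$ and $A_j'$ in the first $t\geq1$ rounds, and put $z_j=t\theta_j-n_j+n_j'$. After subtracting $\E(w_tB)$ and doubling, the scores of $A_j$ and $A_j'$ are $z_j$ and $-z_j-e_j$, where $e_j=4\E(w_t1_{E_j})\in[0,t\theta_j]$.

Let $i=i(t)=\max\{1,\lceil\log_2t\rceil\}$, so that $1/8\leq t\theta_i\leq1/4$. Because $z_i\in t\theta_i+\mathbb Z$, either $A_i$ scores at least $t\theta_i$, or $A_i'$ scores at least $1-2t\theta_i\geq t\theta_i$. An unused index $j\notin\{1,\dots,i\}$ scores at most $t\theta_j<t\theta_i$. By induction, the index of $a_{t+1}$ lies in $\{1,\dots,i(t)\}$.

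\item Counting. The winning score is positive, so after the first round $A_j$ is selected only when $z_j>0$. Thus $z_j>-1$ always, and $\sum_j(n_j-n_j')\leq t/4+i(t)$. It follows that $N_t:=\sum_jn_j'\geq t/4$ for $20\leq t\leq T$.

If $a_t=A_j'$, then $\mathbb P(E_j)\geq1/(256t)$ by Step 2. Summation by parts gives
\[
Q(\bar a_T)-Q(a_*)\geq\tfrac12\ip{3B}{a_*-\bar a_T}
\geq\frac{3}{256T}\sum_{t=1}^T\frac{N_t-N_{t-1}}{t}
\geq\frac{3}{256T}\sum_{t=20}^{T-1}\frac{1}{4(t+1)}.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $K=\lceil T^{1/(\alpha+k)}\rceil$ and
\[
a_0=\frac{h_*}{4T}+e(U),\qquad e(U)=c_kK^{-\alpha}\prod_{j=1}^k\sin(2\pi KU_j).
\]
The H\"older norm of $e$ is bounded. A product of $k$ stumps belongs to $\mcH$, so \eqref{eq:hull} gives $e\in c_kK^{-\alpha}(2K)^k\mcA\subset\frac1{16}\mcA$. Hence $a_0\in\frac12\mcA$. A tree has at most $2^k$ leaves, and the integral of $e$ over each is at most $c_kK^{-\alpha}(\pi K)^{-k}$ in absolute value. Thus $|\ip{e}{h}|\leq c_k/T$ on $\mcH$.

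We claim that every tree $h\neq\pm h_*$ satisfies $|\ip{h}{h_*}|\leq1-2^{1-k}=1-32c_k$. This is immediate if every path splits on all $k$ signs, since $h$ is then a function of $V$. Otherwise some node of depth less than $k$ fails to split on a new sign. The first such node on a path is reached with probability at least $2^{1-k}$. Every leaf at or below it leaves some sign unrestricted, so $h_*$ has mean zero on that leaf. This proves the claim.

Now work on the event \eqref{eq:event}, and let $t<2T$. If $\bar a_t=0$, the objective in Estimator~\ref{algo} is within $2c_k/T$ of $\ip{h_*}{h}/(4T)$. Its unique maximizer is $h_*$. If $\bar a_t=h_*/t$, then $t$ times the objective is within $5c_k$ of $\{t/(4T)-1\}\ip{h_*}{h}$. Its unique maximizer is $-h_*$. The trees therefore alternate between $h_*$ and $-h_*$. Since $e$ is orthogonal to $h_*$, the error is at least $\|e\|_2=c_k2^{-k/2}K^{-\alpha}$.
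\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}(i)]
Let $K=\lceil T^{1/(\alpha+1)}\rceil$, $\phi(x)=x(1-x)\sin(2\pi Kx)$, $e=c_0K^{-\alpha-1}\phi'$ and $a_0=1/(4T)+e$. For a small $c_0=c_0(\alpha)<1/4$, we have $a_0\in C^\alpha(1)\cap\frac12\mcA$ by \eqref{eq:hull}. With $d=\min(s,1-s)$,
\[
|\ip{1}{h_s}|=1-2d,\qquad|\ip{e}{h_s}|=2c_0K^{-\alpha-1}|\phi(s)|\leq2c_0d/T.
\]
If $\bar a_t=0$, the unique best stump is therefore the constant $1$. If $\bar a_t=1/t$ and $t<2T$, the constant part of $w_t$ is at most $-1/2$, and the unique best stump is $-1$. So $\bar a_t$ is constant for $t\leq2T$. As $e$ has mean zero, the error is at least $\|e\|_2\geq cK^{-\alpha}$.
\end{proof}

\subsection{The maximum principle}

Fix a point $x$. For an interval $J=[x-b_1,x+b_2]$ with $b_1,b_2>0$, define
\begin{align*}
D_JF&=\frac{b_2F(x-b_1)+b_1F(x+b_2)}{b_1+b_2}-F(x),\\
\beta(J)&=b_1\log(1+b_2/b_1)+b_2\log(1+b_1/b_2).
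\end{align*}
Both are set to zero if $x$ is an endpoint of $J$. We call $D_JF$ the \emph{sag} of $F$ at $x$, since it measures how far $F$ lies below its chord. A concave function has nonpositive sag.

Put $b=\min(b_1,b_2)$. The following facts are elementary, and the last two hold for every interval $J'$ with $x\in J'\subset J$.
\begin{enumerate}
\item[(F1)] $\beta$ increases with $J$, and $\beta(J)\leq b\log(\mathrm e|J|/b)$.
\item[(F2)] If $F'$ is Lipschitz, then $D_{J'}F=\int\kappa_{J'}F''$. Here $\kappa_{J'}$ is the Green function of $J'$, a tent with peak at $x$. It satisfies $0\leq\kappa_{J'}\leq b1_J$ and increases with $J'$.
\item[(F3)] If $|F(y)-F(y')|\leq c_1|y-y'|^{1/2}+c_2$ on $J$, then $|D_{J'}F|\leq2c_1\sqrt b+c_2$. If $F$ is $c_1$-Lipschitz, then $|D_{J'}F|\leq2c_1b$.
\end{enumerate}

\begin{lemma}[Kinks added at maxima]\label{lem:max}
Suppose that $F_{t+1}=F_t+G_t+K_t$ on $J$ for $0\leq t<T$. Suppose that $K_t$ is a sum of at most two functions $2|\cdot-s|$, where each $s$ maximizes $F_t$ on $J$. Then there are intervals $x\in J_0\subset\dots\subset J_T=J$ such that
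\[
D_JF_T\leq D_{J_0}F_0+8\beta(J)+\sum_{t=0}^{T-1}D_{J_{t+1}}G_t.
\]
\end{lemma}

\begin{proof}
Define the intervals backwards in time. Cut $J_{t+1}$ at the kinks of $K_t$ in its interior, and let $J_t$ be a closed piece containing $x$. Moving an endpoint inward to a maximizer of $F_t$ can only raise the chord. Hence $D_{J_{t+1}}F_t\leq D_{J_t}F_t$.

Write $J_{t+1}=[x-b_1,x+b_2]$. If $b_1b_2=0$, every sag on this interval vanishes. Otherwise consider a kink at $s=x+b'$ with $0\leq b'<b_2$. We have
\[
D_{J_{t+1}}(2|\cdot-s|)=\frac{4b_1(b_2-b')}{b_1+b_2}
\leq4\int_{b'}^{b_2}\log(1+b_1/y)\,dy
\leq4\{\beta(J_{t+1})-\beta(J_t)\}.
\]
The first inequality uses $\log(1+z)\geq z/(1+z)$. The second uses $\partial\beta/\partial b_2=\log(1+b_1/b_2)$ and (F1). Kinks to the left of $x$ are symmetric, and kinks outside the interior contribute zero. Therefore
\[
D_{J_{t+1}}F_{t+1}\leq D_{J_t}F_t+8\{\beta(J_{t+1})-\beta(J_t)\}+D_{J_{t+1}}G_t.
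\]
Summing over $t$ completes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\alpha\leq3$ and that $T$ is large. Put $R=T^{-1/(\alpha+1)}$ and $W=\max_{t\leq T}\|w_t\|_2\leq2T$. Let $\lambda$ be the smallest dyadic number that is at least $\max(1/T,\delta^{2/3})$. Since $T\delta\leq1$, we have $\lambda\leq T^{-1/2}\leq R$. The proof has five steps.
\begin{enumerate}
\item A round with bounded scores. Let $\Gamma_t=\max_h\ip{w_t}{h}$, and let $S_t(h)=t\,\E_n\{m(Z;h)-\bar a_th\}$. The tree $a_{t+1}$ maximizes $S_t$, trivially so when $t=0$. By \eqref{eq:delta}, $|S_t(h)-\ip{w_t}{h}|\leq4t\delta\leq4$. Hence $\ip{w_t}{a_{t+1}}\geq\Gamma_t-8$, while $\ip{w_t}{a_0}\leq(1-\eta)\Gamma_t$. Thus
\[
\|w_{t+1}\|_2^2\leq\|w_t\|_2^2-2\eta\Gamma_t+20.
\]
We may assume $W>0$. From now on, let $t+1$ be the first round in which $W$ is attained. Then $\Gamma_t\leq10/\eta$ and $W\leq\|w_t\|_2+2$.

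\item Reduction to one coordinate. For $\tau\leq T$, write $w_\tau=\sum_iw_{\tau,i}(x_i)$, where $w_{\tau,i}$ is $\tau a_{0,i}$ minus the stumps selected on coordinate $i$. Assign constant stumps to any coordinate. Under Lebesgue measure the centered components are orthogonal. The lower bound on the density therefore gives
\begin{equation}\label{eq:additive}
|\E w_\tau|+\sum_i\|w_{\tau,i}-\E w_{\tau,i}\|_2\leq C\|w_\tau\|_2.
\end{equation}
Put $\rho_j(s)=\E(w_t|X_j=s)$. Expanding one factor of $\ip{w_t}{w_t}$ into its mean and centered components gives $\|w_t\|_2\leq C\sum_j\|\rho_j\|_2$. It suffices to prove that
\begin{equation}\label{eq:goal}
\|\rho_j\|_2\leq C(R^{-1}+T\lambda+RW).
\end{equation}
Indeed, for large $T$ the term $RW$ can then be absorbed, leaving $W/T\leq C(T^{-\alpha/(\alpha+1)}+\lambda)$.

\item Bounding the sag. Fix $j$ and put $q=a_{0,j}'$. Define
\[
\Phi_\tau(s)=\ip{w_\tau}{h_{j,s}},\qquad\Psi_\tau(s)=\sum_{i\neq j}\ip{w_{\tau,i}}{h_{j,s}},\qquad\xi_\tau(s)=(\E_n-\E)\{m(Z;h_{j,s})-a_\tau h_{j,s}\}.
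\]
Then $\Phi_t'=-2\rho_j$ and $F_\tau(s):=S_\tau(h_{j,s})=\Phi_\tau(s)+\sum_{1\le l\leq\tau}\xi_l(s)$. The Lipschitz density and \eqref{eq:additive} give $|\Psi_\tau''|\leq CW$ almost everywhere. By \eqref{eq:delta}, $|\xi_\tau(s)-\xi_\tau(s')|\leq2\delta|s-s'|^{1/2}+2\delta^2$.

Note that $\ip{h_{j,s}}{h_{j,s'}}=1-2|s-s'|$. Selecting $h_{j,s}$ thus adds the kink $2|\cdot-s|$ at a maximizer of $F_\tau$, and selecting $-h_{j,s}$ subtracts it at a minimizer. Lemma~\ref{lem:max} applies on any $J\subset[0,1]$ with
\[
G_\tau=g+(\Psi_{\tau+1}-\Psi_\tau)+\xi_{\tau+1}+\text{a concave function},\qquad g''=-2q.
\]
By (F2), $g$ contributes at most $2Tb\int_Jq_-$, where $q_\pm=\max(\pm q,0)$. Since $\kappa_{J_\tau}$ increases with $\tau$, summation by parts gives
\[
\Big|\sum_{\tau<t}\kappa_{J_{\tau+1}}(\Psi_{\tau+1}''-\Psi_\tau'')\Big|\leq CW\kappa_J.
\]
The $\Psi$ terms therefore contribute at most $CWb|J|$. If $b\geq\delta^2$, (F3) bounds both the $\xi$ terms and $|D_J(F_t-\Phi_t)|$ by $CT\delta\sqrt b$. The same reasoning applies to $-F_\tau$. We obtain
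\begin{equation}\label{eq:sag}
\pm D_J\Phi_t\leq Cb\Big\{\log(\mathrm e|J|/b)+T\int_Jq_\mp+W|J|+T\delta b^{-1/2}\Big\}.
\end{equation}
If $b<\delta^2$, then \eqref{eq:sag} follows directly from (F3), because $\Phi_t$ is $4T$-Lipschitz.

\item Scales below $\lambda$. Let $\Pi\rho_j$ be the average of $\rho_j$ on dyadic cells of length $\lambda$. For a dyadic interval $J$ of length $2b\leq\lambda$, let $\Delta_J$ be the difference between the averages of $\rho_j$ on its halves. At the midpoint, $|D_J\Phi_t|=b|\Delta_J|$. So \eqref{eq:sag} gives $|\Delta_J|\leq C(1+Tb+T\delta b^{-1/2})$.

The total variation of $\rho_j$ is at most $CT$, so $\sum_{|J|=2b}|\Delta_J|\leq CT$. Parseval's identity for the Haar basis yields
\[
\|\rho_j-\Pi\rho_j\|_2^2=\tfrac14\sum_J|J|\Delta_J^2\leq C(T\lambda+T^2\lambda^2+T^2\delta\sqrt\lambda)\leq CT^2\lambda^2.
\]

\item Cell averages. Let $A_I$ be the average of $\rho_j$ on a cell $I$ of length $\lambda$, and put $\Lambda=\log T+RW+T\lambda$. Extend $I$ by a length $d\in[\lambda,R]$ on one side, and take $x$ to be the junction. Since $|\Phi_t|\leq10/\eta$, the sag equals
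\[
\frac{\lambda d}{\lambda+d}\{\pm2A_I+O(1/d)\},
\]
with a plus sign for an extension to the right and a minus sign for an extension to the left. Applying \eqref{eq:sag} with both signs on one side, or with one sign on both sides, gives
\begin{align}
|A_I|&\leq C\Big(d^{-1}+T\int_J|q|+\Lambda\Big)&&\text{if $J\subset[0,1]$ extends $I$ on one side,}\label{eq:one}\\
|A_I|&\leq C\Big(d^{-1}+T\min_\pm\int_Jq_\pm+\Lambda\Big)&&\text{if $J\subset[0,1]$ extends $I$ on both sides.}\label{eq:two}
\end{align}

We now define a set of exceptional points $z$, each with a width $d_z\in[T^{-1/2},R]$. The endpoints $0$ and $1$ are exceptional, with $d_z=T^{-1/2}$. If $\alpha\leq2$, there are no others. If $\alpha>2$, put $\gamma=\alpha-2$ and $r_z=(|q'(z)|/L)^{1/\gamma}\leq1$. Call a zero $z\in(0,1)$ of $q$ exceptional if $r_z\geq R$, and put $d_z=(Tr_z^\gamma)^{-1/3}$.

The function $q'$ keeps its sign at distances less than $r_z$ from $z$, so $q$ has no other zero there. Hence $\sum r_z\leq2$. Moreover $1/d_z=R^{-1}(r_z/R)^{\gamma/3}\leq r_z/R^2$. Since $\alpha\leq3$, we also have $\sqrt T\leq R^{-2}$. Summing over all exceptional points,
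\begin{equation}\label{eq:sum}
\sum_z1/d_z\leq4R^{-2}.
\end{equation}

Let $z$ be an exceptional point nearest to $I$, at distance $d_I$. If $d_I\geq d_z$, use \eqref{eq:two} with $d=\min(d_I,R)$. Either $q$ keeps one sign on $J$, or $|q|\leq CR^{\alpha-1}$ on $J$. For $\alpha=1$ the latter always holds. For $\alpha>1$ it follows by expanding around a zero that is not exceptional. In either case the integral term is at most $CTR^\alpha=C/R$.

If $d_I<d_z$, use \eqref{eq:one} with $d=d_z$. The integral term is at most $CTd_z$ at an endpoint and $CTr_z^\gamma d_z^2$ at a zero. Both equal $C/d_z$.

In all cases, $|A_I|\leq C\{R^{-1}+1/\max(d_I,d_z)+\Lambda\}$. By \eqref{eq:sum} and $\lambda\leq d_z$,
\[
\|\Pi\rho_j\|_2^2=\sum_I\lambda A_I^2\leq C\Big(R^{-2}+\Lambda^2+\sum_z1/d_z\Big)\leq C(R^{-2}+\Lambda^2).
\]
Together with Step 4 and $\log T\leq C/R$, this proves \eqref{eq:goal}.\qedhere
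\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Define $\Phi_t$, $\xi_t$ and $F_t$ as in Step 3 above. Extend them to even functions of period $2$, and extend $w_t$ to an odd function of period $2$. Then $\Phi_t'=-2w_t$ on the line. Norms below are averages over a period.
\begin{enumerate}
\item Bounding the sag. Suppose $a_{t+1}=h_s$. The odd extension of $a_0-h_s$ is nondecreasing apart from downward jumps of size $2$ at the points $\pm s+2\mathbb Z$, counted with multiplicity. At the integers this uses $|a_0|\leq1$. All of these points maximize $F_t$, and the interior of an interval of length at most $2$ contains at most two of them. Lemma~\ref{lem:max} therefore applies, with $G_t$ equal to $\xi_{t+1}$ plus a concave function. As in \eqref{eq:sag},
\begin{equation}\label{eq:monosag}
D_J\Phi_T\leq Cb\{\log(\mathrm e|J|/b)+T\delta b^{-1/2}\}\qquad\text{for }|J|\leq2.
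\end{equation}
When $|J|=2$ the chord is constant. Consequently, for every $x$ and $0<b\leq1$,
\begin{equation}\label{eq:modulus}
|\Phi_T(x+b)-\Phi_T(x)|\leq Cb\{\log(\mathrm e/b)+T\delta b^{-1/2}\}.
\end{equation}

\item Each scale separately. Put $\Delta_b(x)=\{2\Phi_T(x)-\Phi_T(x-b)-\Phi_T(x+b)\}/b$. By \eqref{eq:monosag}, $\Delta_b+c_b\geq0$ for $b\leq1$, where $c_b=C(1+T\delta b^{-1/2})$. We also have
\[
\Delta_{2b}(x)=\tfrac12\Delta_b(x-b)+\Delta_b(x)+\tfrac12\Delta_b(x+b).
\]
Add $2c_b$ to both sides, square, and discard the nonnegative cross terms. This gives $\frac32\|\Delta_b+c_b\|_2^2\leq\|\Delta_{2b}+2c_b\|_2^2$, and hence
\[
\|\Delta_b\|_2\leq\sqrt{2/3}\,\|\Delta_{2b}\|_2+3c_b.
\]
Since $\Delta_2=0$ and $c_{2b}\leq c_b$, we conclude that $\|\Delta_b\|_2\leq Cc_b$ for dyadic $b\leq1$.

\item Summing the scales. The total variation of $w_T$ over a period is at most $CT$, so $\|\Delta_b\|_1\leq CTb$. Combining this with \eqref{eq:modulus} gives a second bound,
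\[
\|\Delta_b\|_2^2\leq CTb\{\log(\mathrm e/b)+T\delta b^{-1/2}\}.
\]
At frequency $\pi l$, the map $w_T\mapsto\Delta_b$ has a Fourier multiplier of modulus $8\sin^2(\pi lb/2)/(\pi|l|b)$. For $l\neq0$, this is at least one at the dyadic $b$ with $1/2<|l|b\leq1$. As $w_T$ has mean zero over a period, $\|w_T\|_2^2\leq\sum_b\|\Delta_b\|_2^2$. Use Step 2 for $b\geq1/T$ and the second bound for $b<1/T$. The result is
\[
\|w_T\|_2^2\leq C(\log T+T^3\delta^2+T^{3/2}\delta)\leq C(\log T+T^3\delta^2).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kritzinger}]
Take $a_0(x)=2x-1$ and $a_t=h_{s_t}$. Since $\|h_s\|_2=1$, minimizing $\|w_t+a_0-h_s\|_2$ is the same as maximizing $F_t(s)=\ip{w_t+a_0}{h_s}$. These functions have the increments described in Step 1 of the preceding proof, with $\delta=0$.

Apply Lemma~\ref{lem:max} from the end of the initial list. The initial function is Lipschitz, so by (F3) it contributes $O(b)$. The same is true of $F_T-\Phi_T$. Thus \eqref{eq:modulus} holds, and the average of $\mathcal D_T$ on every interval of length $1/T$ is $O(\log T)$.

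The function $\mathcal D_T(x)-Tx$ is nonincreasing. So $\mathcal D_T(x)$ is at most one plus its average on $[x-1/T,x]$, and at least its average on $[x,x+1/T]$ minus one. Where these intervals leave $[0,1]$, use $-T(1-x)\leq\mathcal D_T(x)\leq Tx$.
\end{proof}

\subsection{Saturation at the exponent $3/4$}

\begin{proof}[Proof of Theorem~\ref{thm:match}(ii)]
Write $\Phi_t(s)=\ip{w_t}{h_s}$, $\Gamma_t=\|\Phi_t\|_\infty$ and $z_t=\int_0^1w_t=\Phi_t(0)=-\Phi_t(1)$. Let $\chi(b)=8b\log(\mathrm e/b)$, which increases on $(0,1]$. The proof has five steps.
\begin{enumerate}
\item Construction. Choose $\theta\in(0,1/8)$ so small that $\varepsilon=\theta^{2/3}$ satisfies
\[
2\chi(2\theta)+4\theta\leq\varepsilon/8,\qquad400\varepsilon^2<\theta/8.
\]
Choose $\theta<\theta_2<\theta_1<2\theta$ with $1,\theta_1,\theta_2$ rationally independent. Call $t$ \emph{resonant} if both $t\theta_1$ and $t\theta_2$ are within $10\varepsilon$ of an integer. By Weyl's equidistribution theorem, which holds uniformly in the starting point, there is an $N$ such that any $N$ consecutive integers include at most $\theta N/8$ resonant ones. Choose $\gamma\in(0,1/16]$ with $\chi(\gamma)\leq\varepsilon/8$ and $(N+2)\gamma\leq\varepsilon/2$.

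Let $a_0$ be nondecreasing and infinitely differentiable, with $a_0(1)<1$, $a_0'(1)>0$, and
\begin{gather*}
a_0=1-2\theta_1\text{ on }I_1=(0,\tfrac14),\qquad a_0=1-2\theta_2\text{ on }I_2=(\tfrac12,1-\gamma),\\
a_0\geq1-\theta\text{ on }[1-\gamma/2,1].
\end{gather*}
By \eqref{eq:hull}, $a_0\in a_0(1)\mcA$. The function $s\mapsto\ip{a_0}{h_s}$ is concave, and decreasing stumps add concave kinks. Lemma~\ref{lem:max} and (F1) thus give
\begin{equation}\label{eq:chi}
D_J\Phi_t\leq\chi(b)\qquad\text{for all $t$ and all }J\subset[0,1].
\end{equation}

\item The flat intervals are never split. The first tree is the constant $1$. As long as $I_i$ has not been split, $w_t$ is constant on it, with a value in $-2t\theta_i+2\mathbb Z$. This value is nonzero for $t\geq1$. Hence $\Phi_t$ is affine and nonconstant on $I_i$, and $|\Phi_t|$ has no maximum there. By induction $I_i$ is never split.

Since $|I_i|\geq1/4$, we have $|w_t|\leq4\Gamma_t$ on $I_i$. In particular, $t$ is resonant whenever $\Gamma_t\leq5\varepsilon$.

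\item The mean residual satisfies $z_t\geq-\varepsilon/8$. Because $a_0\geq1-4\theta$, a round lowers $z_t$ by at most $4\theta$. It can do so only if $a_{t+1}=-1$ on a set of length less than $2\theta$. By Step 2, such a tree is $-h_s$ with $s>1-2\theta$, where $s=1$ gives the constant $1$. Then $\Phi_t(s)\leq0$, and \eqref{eq:chi} on $[0,1]$ at the point $s$ gives $-(2s-1)z_t\leq\chi(2\theta)$. So $z_t\geq-2\chi(2\theta)$ before any decrease, and the claim follows from the choice of $\theta$.

\item The best score stays away from zero. Let $y_t$ be the value of $w_t$ on $I_2$, and put
\[
Y_t=\int_{1-\gamma}^1(w_t-y_t).
\]
Call $t$ a \emph{visit} if $a_{t+1}=h_s$ with $1-\gamma\leq s<1$. In every round, $a_0$ adds at least $\theta\gamma/2$ to $Y_t$. The selected tree subtracts at most $2\gamma$ at a visit, and it does not lower $Y_t$ otherwise.

At a visit, \eqref{eq:chi} on $[1/2,s]$ at the point $1-\gamma$ gives $\int_{1-\gamma}^s(w_t-y_t)\geq-\chi(\gamma)$. Hence
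\[
\Gamma_t+z_t=\Phi_t(s)-\Phi_t(1)=2\int_s^1w_t\leq2Y_t+2\chi(\gamma)+8\gamma\Gamma_t.
\]
By Step 3, $\Gamma_t\leq4Y_t+\varepsilon$. A visit with $Y_t\leq\varepsilon$ is therefore resonant.

It follows that any $l$ consecutive rounds, each starting with $Y_t\leq\varepsilon$, change $Y_t$ by at least
\[
\frac{l\theta\gamma}{2}-2\gamma\cdot\frac{\theta(l+N)}{8}=\frac{\theta\gamma(l-N)}{4}.
\]
Thus $Y_t$ exceeds $\varepsilon$ by some round $t_0$ that does not depend on tie breaking. Afterwards it stays above $\varepsilon-2\gamma-\theta\gamma N/4\geq\varepsilon/2$. Since $Y_t\leq\Gamma_t+4\gamma\Gamma_t\leq2\Gamma_t$, Step 3 gives
\begin{equation}\label{eq:offset}
\Gamma_t+z_t\geq\varepsilon/8\qquad\text{for all }t\geq t_0.
\end{equation}

\item The boundary layer. Let $T\geq t_0$ be large and put $d=T^{-1/2}$. Suppose first that $a_{t+1}=h_s$ with $s\in(1-d,1)$ for some $T\leq t<2T$. By \eqref{eq:offset} and Cauchy--Schwarz,
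\[
\varepsilon/8\leq2\int_s^1w_t\leq2\sqrt d\,\|w_t\|_2.
\]
Otherwise $w_{2T}-w_T-Ta_0$ is nondecreasing on $(1-d,1)$. Then $w_{2T}-w_T$ grows there at rate at least $Ta_0'(1)/2$, so $\|w_{2T}-w_T\|_2^2\geq cT^2d^3$.

In both cases $\max_{T\leq t\leq2T}\|w_t\|_2\geq cT^{1/4}$. Dividing by $t\leq2T$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

\end{document}
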